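# The Dataset Size Needed for Contextual Semideviation Constraints with Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rahimian and Pagnoncelli include upper semideviation constraints among the contextual expected-value constraints that can be approximated with nearest neighbors. We determine how far the dataset size can be reduced for these constraints when the order $p$ is an integer and the uncertainty is a bounded Lipschitz function of the features plus bounded independent noise. The features may have any distribution on a compact metric space, and the noise need not have a density. We prove a worst-case lower bound for all methods and construct a method that matches it, up to logarithmic factors in the dataset size and in the accuracy. Both bounds come from one formula in the packing numbers of the feature space. For a fixed decision dimension, and up to logarithmic factors, accuracy $\kappa$ takes $\kappa^{-\max\{2,\,d_x/p,\,1+d_x/4\}}$ observations on $[0,1]^{d_x}$. It takes $\kappa^{-2}+K\kappa^{-2/(p+1)}$ observations for $K$ unrelated contexts, when $K$ is at most polynomial in $1/\kappa$. On the cube, the nearest-neighbor approximation with deterministic tuning has a strictly larger exponent.

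**Keywords:** Expected-value constraints, Contextual optimization, Semideviation, Minimax lower bounds

## 1 Introduction

A decision maker who limits downside risk must separate the predictable part of an outcome from the unpredictable part. When features are recorded along with past outcomes, the usual approach is to learn the prediction first, or to give more weight to observations whose features resemble the current ones [2]. Either approach needs a lot of data when there are many features. It is therefore useful to know how much of that data the risk constraint itself requires.

Rahimian and Pagnoncelli [13] approximate contextual expected-value constraints with $k$-nearest neighbors (kNN). With $d_x$ features and a safety margin $\kappa$, they report a dataset size that grows like $\kappa^{-2d_x}$, subject to side conditions. Two of their three risk measures, the upper semideviation and the quantile semideviation, are unchanged when a constant is added to the outcome. In their portfolio experiment, the features affect the returns only through the mean. In such an additive model these two risks depend on the noise alone, so they might be learned from fewer observations than the mean.

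Residual-based sample average approximation [7] is designed for additive models. Its guarantees are driven by the regression error, whose minimax order for a Lipschitz mean is $n^{-1/(d_x+2)}$ [15]. Results on estimating the noise distribution, such as [4, 10], assume a noise density and enough smoothness of the mean. The closest earlier work concerns the noise *variance*. For a Lipschitz mean and random features, Shen, Gao, Witten, and Han [14] obtain a minimax rate corresponding to $\kappa^{-\max\{2,\,1+d_x/4\}}$ observations; see [1, 3] for recent progress, including smoother means. The variance can be recovered from differences of pairs of observations. A semideviation has a kink at the unknown mean, and we are not aware of a minimax result for it.

The first contribution of this paper is a lower bound for semideviation constraints of integer order $p$. It holds for every method, on a problem with one variable and one constraint. Its main term comes from two oscillating noise densities that have different semideviations but produce almost the same data once the mean is randomized.

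The second contribution is a method that attains this bound, up to logarithmic factors in size and accuracy, in the additive model with a bounded Lipschitz mean and bounded noise. It makes no assumption on the distribution of the features over a compact metric space. The method rests on the following observation. A small location error biases a semideviation through its kink only if the noise puts substantial mass on a short interval. In that event, a sample quantile inside the interval is an unusually precise location estimate.

Together, the two results determine the optimal exponent on $[0,1]^{d_x}$ for every $d_x$ and every integer $p$. For example, the semivariance ($p=2$) is polynomially harder to learn than the variance when $d_x>4$. The results also cover unrelated contexts, which is the incidental-parameter setting of Neyman and Scott [11].

Section 2 describes the problem. Section 3 states and proves the two bounds, and Section 4 compares them with kNN. Section 5 concludes.

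*Notation:* We write $z_+=\max\{z,0\}$ and let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. The space $\mathbb R^{d_u}$ carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Total variation distance is abbreviated TV. The order $p\ge1$ is always an integer. Unless stated otherwise, $c$, $C$, and the constants in $O(\cdot)$ are positive, depend only on $p$, and may change from line to line.

## 2 Contextual Deviation Constraints

Let the feature $X$ take values in a known compact metric space $(\mathcal X,\operatorname{dist})$. Suppose that

$$Y=\mu(X)+\xi\in\mathbb R^{d_u},\qquad \mathbb E\xi=0,\qquad \xi\text{ independent of }X. \tag{1}$$

The function $\mu$, the law of $X$, and the law $Q$ of $\xi$ are unknown. The dataset consists of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

### 2.1 Examples

Define $S_Q(u,\eta):=\mathbb E_Q(u^\top\xi-\eta)_+^p$. Under (1), the conditional upper semideviation satisfies

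$$\big(\sigma_p^+[u^\top Y\mid X=x]\big)^p=\mathbb E\big[(u^\top Y-u^\top\mu(x))_+^p\mid X=x\big]=S_Q(u,0).$$

A limit $\beta$ on this risk gives, with $b=\beta^p$, the problem

$$\min\{f(u):u\in\mathcal U_b\},\qquad \mathcal U_b:=\{u\in\mathcal U:S_Q(u,0)\le b\}. \tag{2}$$

The objective $f$ is known and continuous, and may depend on the current context. The feasible set is the same for all contexts. The features are still needed, since the variation of $\mu(X)$ would otherwise be counted as risk.

The quantile semideviation is obtained from the case $p=1$:

$$\mathrm{QDEV}_{\alpha_1,\alpha_2}[u^\top Y\mid X=x]=\min_\eta\{\alpha_1\eta+(\alpha_1+\alpha_2)S_Q(u,\eta)\}. \tag{3}$$

### 2.2 Accuracy

Feasibility alone can be achieved by excessive caution, so a lower bound must also involve the objective.

**Definition 1.** *Suppose that $\mathcal U_{b-\kappa}\neq\emptyset$. A decision $\hat u$ is $\kappa$-accurate if $\hat u\in\mathcal U_b$ and $f(\hat u)\le\min\{f(u):u\in\mathcal U_{b-\kappa}\}$.*

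The margin refers to the $p$th power of the risk, as in the expected-value formulation of [13]. Our lower bounds use the problem of investing as much as possible in one risky asset:

$$\max\{u\in[0,1]:\ u^p\,\mathbb E\xi_+^p\le b\},\qquad b=2^{-p-3}. \tag{4}$$

## 3 Finite Dataset Bounds

We work under the following assumptions.

**Assumption 1.** *$\mathcal U$ is a nonempty compact subset of the unit ball of $\|\cdot\|$.*

**Assumption 2.** *Model (1) holds with $\|\xi\|_*\le1$, $\|\mu(x)\|_*\le1$, and $\|\mu(x)-\mu(x')\|_*\le\operatorname{dist}(x,x')$ for all $x,x'\in\mathcal X$.*

An *instance* is a choice of $\mu$, $Q$, and the law of $X$ that satisfies Assumption 2.

### 3.1 Main Results

Let $N(r)$ be the largest number of points of $\mathcal X$ with pairwise distances at least $r$. For $0<\kappa\le1/2$, define

$$\Psi(\kappa):=\frac1{\kappa^2}+\frac{\sqrt{N(\sqrt\kappa)}}{\kappa}+\sup_{\kappa^{1/p}\le\delta\le\kappa^{1/(p+1)}}\frac{\delta^{2p}N(\delta)}{\kappa^2}. \tag{5}$$

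The first term is present even without features. The second is the cost of learning the variance, and on the cube it is the term found in [14]. The third is due to the kink.

**Theorem 1.** *There are $c,\kappa_0>0$, depending only on $p$, such that the following holds for every compact metric space $\mathcal X$. Let $\kappa\le\kappa_0$, $n\le\Psi(\kappa)/400$, and*

$$\kappa'=c\,\kappa\,\big(\log\Psi(\kappa)\big)^{-1-3p/2}.$$

*For every method, possibly randomized, there is an instance of (4) on which its decision is $\kappa'$-accurate with probability less than $3/4$.*

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let $\kappa\in(0,1/2]$, $\rho\in(0,1)$, and $\Lambda:=d_u\log(3/\kappa)+\log(1/\rho)$. There are $C,C_0$, depending only on $p$, such that if $n\ge C\Lambda\Psi(\kappa)$, one can construct from the data a finitely supported mean-zero law $\hat Q$ for which*

$$\sup_{u\in\mathcal U,\ |\eta|\le2}|S_{\hat Q}(u,\eta)-S_Q(u,\eta)|\le C_0\kappa \tag{6}$$

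*with probability at least $1-\rho$. On this event, for every $b$,*

$$\mathcal U_{b-2C_0\kappa}\subseteq\{u\in\mathcal U:S_{\hat Q}(u,0)\le b-C_0\kappa\}\subseteq\mathcal U_b.$$

*If the first set is nonempty, every minimizer of $f$ over the middle set is $2C_0\kappa$-accurate.*

The approximate constraint is an ordinary convex scenario constraint. We next evaluate the bounds on two feature spaces.

**Corollary 1.** *Fix $p$, $d_u$, and confidence $3/4$. Under Assumptions 1 and 2, the worst-case dataset size needed for $\kappa$-accuracy as $\kappa\to0$ has the following order, up to powers of $\log(1/\kappa)$.*

*(a) For $\mathcal X=[0,1]^{d_x}$ with the maximum norm and fixed $d_x$, the order is $\kappa^{-\max\{2,\ d_x/p,\ 1+d_x/4\}}$.*

*(b) For $K$ points at mutual distance one, with $K\le\kappa^{-a}$ for a fixed $a$, the order is $\kappa^{-2}+K\kappa^{-2/(p+1)}$.*

**Remark 1.** *On the cube, the exponent equals the feature-free value $2$ exactly when $d_x\le\min\{2p,4\}$. The hard feature distributions can be taken uniform on a regular grid. With that grid as feature set, they satisfy the lower mass condition in [13, Assumption 2] for radii at most one, with a constant depending only on $d_x$.*

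**Remark 2.** *By (3), Theorem 2 with $p=1$ approximates all quantile semideviations simultaneously, with error $(\alpha_1+\alpha_2)C_0\kappa$. The noise laws used to prove Theorem 1 are symmetric when $p=1$, and for such laws $\mathrm{QDEV}_{1/2,1/2}=\sigma_1^+$. Hence the lower bound also holds for $\mathrm{QDEV}_{1/2,1/2}$.*

### 3.2 Proofs

#### 3.2.1 The lower bound

We begin with the standard reduction to testing two mixtures [16].

**Lemma 1.** *Consider two random instances of (4), in each of which only $\mu$ is random. Let $D_0,D_1\in[b,4b]$ be their values of $\mathbb E\xi_+^p$. Suppose that $|D_1-D_0|>4\kappa'$ and that the two laws of the dataset are at TV distance less than $1/2$. Then no method is $\kappa'$-accurate with probability at least $3/4$ on every instance.*

*Proof.* Under hypothesis $j$, accuracy requires $\hat u^p\in[(b-\kappa')/D_j,\ b/D_j]$. If $D_0<D_1$, then $\kappa'<b(D_1-D_0)/D_1$, so these intervals are disjoint. A method accurate on every instance would give an event with probability at least $3/4$ under one law and at most $1/4$ under the other. □

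The next lemma shows that a random location hides the phase of a fast oscillation. Let

$$\psi_\pm(z):=\varphi_\sigma(z)\big(1\pm\cos(\omega z-\theta)\big).$$

**Lemma 2.** *Let $v^{-2}=\tau^{-2}+m\sigma^{-2}$ and suppose that $\omega v\ge2$. For every $z\in\mathbb R^m$ there is $B(z)>0$ such that, for both signs,*

$$\left|\frac1{B(z)}\int\varphi_\tau(s)\prod_{i=1}^m\psi_\pm(z_i-s)\,ds-1\right|\le3e^{-\omega^2v^2/2}.$$

*Proof.* As a function of $s$, the product $\varphi_\tau(s)\prod_i\varphi_\sigma(z_i-s)$ is a positive multiple of a normal density with variance $v^2$. The remaining factors

$$T_\pm(s)=\prod_i\big(1\pm\cos(\omega(z_i-s)-\theta)\big)$$

are nonnegative trigonometric polynomials of period $2\pi/\omega$. They are translates of each other, so they have the same mean $\bar T>0$. By nonnegativity, all their Fourier coefficients have modulus at most $\bar T$. Their integrals against the normal density therefore differ from $\bar T$ by at most $\bar T\sum_{k\ne0}e^{-k^2\omega^2v^2/2}\le3\bar Te^{-\omega^2v^2/2}$. □

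*Proof of Theorem 1.* Write $\Psi=\Psi(\kappa)$ and $L=64\log\Psi$. Since $\kappa\ge\Psi^{-1/2}$, terms of order $1/\Psi$ are negligible compared with $\kappa L^{-1-3p/2}$ once $\kappa_0$ is small.

The largest of the three terms in (5) exceeds $128n$. If $p=1$, the second term is at most $\max\{\kappa^{-2},N(\kappa)\}$, and so is at most one of the other two. We therefore need the second term only for $p\ge2$.

*Case 1: the first term is largest.* Take $\mu=0$. Let $\xi$ equal each of $\pm1/2$ with probability $w$, and zero otherwise. The choices $w=1/4$ and $w=1/4+\kappa$ give $D_0=2b$ and $D_1=2b+2^{-p}\kappa$. Their Kullback–Leibler divergence is at most their $\chi^2$ divergence, which is $16\kappa^2$. By Pinsker's inequality, the datasets are at TV distance at most $\sqrt{8n\kappa^2}\le1/4$. Lemma 1 applies.

*Common construction for the other cases.* Let $V$ take the values $-1/2,0,1/2$ with probabilities $1/4,1/2,1/4$, and put

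$$H(z):=\mathbb E(V+z)_+^p=\tfrac12z_+^p+\tfrac14(z+\tfrac12)_+^p+\tfrac14(z-\tfrac12)_+^p.$$

Thus $H(0)=2b$. For a radius $r\le1$ specified below, let $X$ be uniform on $K=N(r)$ points with pairwise distances at least $r$. In both cases $K\le\Psi^2$. Assign independent offsets $s_x$ to these points, either all zero or all with law $\mathcal N(0,r^2/L)$. The responses are

$$Y_i=s_{X_i}+\zeta_i+V_i,$$

with all ingredients independent. The law of $\zeta$ will have mean $O(1/\Psi)$ and density at most $3\varphi_\sigma$, for some $\sigma^2\le1/L$.

To obtain valid instances, condition every offset on $|s_x|\le r/2$ and every $\zeta_i$ on $|\zeta_i|\le1/4$. This changes the law of the data by at most

$$2Ke^{-L/8}+6ne^{-L/32}=O(1/\Psi)$$

in TV. The offsets are now 1-Lipschitz on the $K$ points, and they extend to a 1-Lipschitz function on $\mathcal X$ bounded by $1/2$. Subtract the mean of the conditioned $\zeta$ from the noise and add it to this function. The data do not change, and Assumption 2 holds.

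By the Cauchy–Schwarz inequality, conditioning changes $\mathbb E\zeta$ and $\mathbb EH(\zeta)$ by $O(1/\Psi)$. The resulting noise therefore satisfies $\mathbb E\xi_+^p=\mathbb EH(\zeta)+O(1/\Psi)$, which lies in $[b,4b]$ for small $\kappa_0$.

It is thus enough to find two unconditioned constructions whose values of $\mathbb EH(\zeta)$ differ by at least $c\kappa L^{-1-3p/2}$ and whose data are within $1/4$ in TV. When bounding TV we may omit the $V_i$, since adding them cannot increase it.

*Case 2: the second term is largest and $p\ge2$.* Here we adapt the Gaussian comparison of [14]. Take $r=\sqrt\kappa$. Under one hypothesis the offsets vanish and $\zeta\sim\mathcal N(0,1/L)$. Under the other they are random and $\zeta\sim\mathcal N(0,(1-\kappa)/L)$.

Given the features, the two covariance matrices are $I/L$ and $(I+\Gamma)/L$, where $\Gamma_{ii'}=\kappa\mathbb 1\{i\ne i',\,X_i=X_{i'}\}$. If the Frobenius norm satisfies $\|\Gamma\|_F\le1/2$, the divergence $\frac12(\operatorname{tr}\Gamma-\log\det(I+\Gamma))$ is at most $\|\Gamma\|_F^2/2$. By Pinsker's inequality in that case, and trivially otherwise, the conditional TV distance is at most $2\|\Gamma\|_F$. Its expectation is at most $2\kappa n/\sqrt K\le1/64$.

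The function $H$ is convex, and $H''\ge c$ almost everywhere on $[-1/4,1/4]$. For a standard normal $G$ and $0<t\le1/L$, it follows that

$$\frac d{dt}\mathbb EH(\sqrt tG)=\tfrac12\mathbb EH''(\sqrt tG)\ge c.$$

The two values of $\mathbb EH(\zeta)$ therefore differ by at least $c\kappa/L$.

*Case 3: the third term is largest.* Choose $\delta$ in the range of (5) such that $n\le MK$, where $M=\delta^{2p}/\kappa^2$ and $K=N(\delta)$. This range gives $M\ge1$ and $\delta\sqrt M\le1$. Set

$$r=\delta,\qquad \tau=\frac\delta{\sqrt L},\qquad \sigma=\delta\sqrt{\frac ML},\qquad \omega=\frac{L^{3/2}}\delta,\qquad \theta=\frac{\pi(p+1)}2.$$

Both hypotheses use random offsets, and $\zeta$ has density proportional to $\psi_+$ or to $\psi_-$. Note that $\lambda:=\sigma\omega=L\sqrt M\ge L$. For $0\le j\le p$,

$$\left|\int z^j\varphi_\sigma(z)e^{\mathrm i\omega z}\,dz\right|\le C\lambda^pe^{-\lambda^2/2}. \tag{7}$$

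Hence the normalizing constants are $1+O(\Psi^{-16})$, and the means are $O(1/\Psi)$.

The number of observations at a given point is binomial with mean at most $M$. With probability at least $1-K(e/L)^{ML}=1-O(1/\Psi)$, each of these numbers $m$ is at most $ML$. In that event,

$$v^{-2}=\tau^{-2}+m\sigma^{-2}\le2L^2/\delta^2,\qquad e^{-\omega^2v^2/2}\le e^{-L/4}=\Psi^{-16}.$$

Given the features, responses at different points are independent. Apply Lemma 2 at each of the at most $n\le\Psi$ occupied points. The conditional likelihood ratio is $1+O(\Psi^{-15})$ everywhere, so the TV distance is $O(1/\Psi)$.

It remains to compare the risks. The function $H(z)-\frac12z_+^p$ agrees with a polynomial of degree $p$ on $[-1/2,1/2]$ and has polynomial growth. By (7) and the Gaussian tail bound, it contributes $O(1/\Psi)$ to the difference. Substituting $y=\omega z$ in the remaining term gives

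$$\mathbb E_+H(\zeta)-\mathbb E_-H(\zeta)=\frac{1}{\sqrt{2\pi}\,\sigma\omega^{p+1}}\operatorname{Re}\left[e^{-\mathrm i\theta}\int_0^\infty y^pe^{\mathrm iy-y^2/(2\lambda^2)}\,dy\right]+O(1/\Psi).$$

Rotate the path of integration to the ray $\arg y=\pi/8$. The Gaussian factor makes the connecting arcs vanish. On the ray, the integrand is dominated by $|y|^pe^{-|y|\sin(\pi/8)}$, so the integral tends to $p!\,\mathrm i^{p+1}=p!\,e^{\mathrm i\theta}$ as $\lambda\to\infty$. Finally,

$$\frac1{\sigma\omega^{p+1}}=\kappa L^{-1-3p/2}.$$

This gives the required separation when $\kappa_0$ is small. □

#### 3.2.2 The upper bound

We first estimate $S_Q(u,\cdot)$ for one fixed $u\in\mathcal U$. Write

$$Z_i=u^\top Y_i=g(X_i)+\zeta_i.$$

Here $g$ is 1-Lipschitz, $|g|\le1$, $|\zeta_i|\le1$, and $\mathbb E\zeta_i=0$. A maximal packing shows that $\mathcal X$ can be partitioned into $N(r)$ Borel cells of diameter at most $2r$. We call them $r$-cells.

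We use Hoeffding's inequality and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [9]. The latter states that the empirical distribution function of $m$ i.i.d. variables has uniform error greater than $t$ with probability at most $2e^{-2mt^2}$.

Let $C_1\ge8$ be a constant to be chosen later, and assume $n\ge C\Lambda\Psi(\kappa)$ with $C$ large relative to $C_1$. Call an event *exceptional* if its conditional probability given the features is at most $2e^{-C_1\Lambda/128}$. We count these events at the end.

The first step recovers the ordinary moments of the noise by Kotlarski's identity [8].

**Lemma 3.** *With probability at least $1-\rho/2$, the features contain $\lceil C_1\Lambda/\kappa^2\rceil$ disjoint pairs, each within distance $2\sqrt\kappa$. Given such features, one can compute $\hat\nu_0=1,\hat\nu_1=0,\hat\nu_2,\dots,\hat\nu_p$ such that $\hat\nu_j=\mathbb E\zeta^j+O(\kappa)$ outside $2p+2$ exceptional events.*

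*Proof.* Let $K=N(\sqrt\kappa)$. First draw a Poisson number of features with mean $n/2$. The counts $n_l$ in the $\sqrt\kappa$-cells are independent Poisson variables, with means $\lambda_l$ that sum to $n/2$. We have

$$\mathbb Ee^{-\lfloor n_l/2\rfloor}\le\exp\{-c\lambda_l^2/(1+\lambda_l)\}.$$

For $\lambda_l\le2$, this follows by considering the event $n_l=2$. For $\lambda_l>2$, it follows from $\lfloor n_l/2\rfloor\ge(n_l-1)/2$ and the Poisson generating function.

By Cauchy–Schwarz, $\sum_l\lambda_l^2/(1+\lambda_l)\ge n^2/(4(K+n))$. The Poisson total exceeds $n$ with probability at most $e^{-n/6}$. By Markov's inequality, $n$ features therefore contain fewer than $t$ disjoint same-cell pairs with probability at most

$$\exp\{t-cn^2/(K+n)\}+e^{-n/6}.$$

Since $n^2/(K+n)\ge C\Lambda/(2\kappa^2)$, the first claim follows.

Write a pair of responses as $Z=w+h+\zeta$ and $Z'=w-h+\zeta'$, where $|h|\le\sqrt\kappa$. For $0\le j\le p$, average the quantities

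$$\tfrac12(Z^j+Z'^j)\qquad\text{and}\qquad\tfrac12(Z^jZ'+Z'^jZ)$$

over the pairs. Their expectations are even polynomials in $h$, so setting $h=0$ changes them by $O(\kappa)$. Let $W$ be uniform on the list of pair midpoints $w$, independently of $\zeta$. By Hoeffding's inequality, the averages equal $\mathbb E(W+\zeta)^j$ and $\mathbb E[W(W+\zeta)^j]$ up to $O(\kappa)$, each outside one exceptional event.

Put $F_0(s)=\mathbb Ee^{s(W+\zeta)}$ and $F_1(s)=\mathbb E[We^{s(W+\zeta)}]$. Independence gives

$$\frac d{ds}\log\mathbb Ee^{s\zeta}=\frac{F_0'(s)-F_1(s)}{F_0(s)}.$$

Since $F_0(0)=1$, each $\mathbb E\zeta^j$ with $j\le p$ is a fixed polynomial in the bounded quantities just estimated. Substituting the estimates defines $\hat\nu_j$ for $j\ge2$. □

The second step aligns observations from different parts of $\mathcal X$. The use of a short, heavily populated interval goes back to mode estimation [17], and the value of narrow peaks for estimating a location is studied in [6]. Here the interval length is chosen to control the bias at the kink.

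Consider the scales $\delta=\kappa^{1/p},2\kappa^{1/p},4\kappa^{1/p},\dots$ that are smaller than $\kappa^{1/(p+1)}$, followed by $\kappa^{1/(p+1)}$ itself. At each scale, set

$$q=\kappa/\delta^p,\qquad m=\lceil C_1\Lambda/q^2\rceil,\qquad J=\lceil\delta^{-2p}\rceil,$$

and proceed as follows.

1. Using only the features, form $J$ disjoint groups of $2m$ observations, each inside one $\delta$-cell. This is possible because fewer than $2m$ observations are left over in each cell, and $2m(J+N(\delta))\le8C_1\Lambda\Psi(\kappa)\le n$. Split each group by index into a *calibration half* and an *evaluation half*.
2. Sort the responses in the first calibration half. The scale *passes* if there are ranks $k_-\le k_+$ such that $k_+-k_-+1\ge qm/2$ and $Z_{(k_+)}-Z_{(k_-)}\le6\delta$.
3. If the scale passes, take the first such pair of ranks and put $k=\lfloor(k_-+k_+)/2\rfloor$. In each group, subtract the $k$th smallest calibration response from the evaluation responses. Then subtract the overall average of these $Jm$ differences, and call the results $R_i$.

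The last scale always passes. At that scale $q=\delta$, and the range $[-2,2]$ of the responses is covered by at most $2/\delta$ intervals of length $6\delta$. We select the first scale that passes.

At any passing scale, the residuals have the form

$$R_i=\zeta_i+\Delta_i-\bar\zeta,\qquad\sum_i\Delta_i=0. \tag{8}$$

Here $\bar\zeta$ is the average evaluation noise. The $\Delta_i$ depend only on the features and on the calibration responses of that scale.

**Lemma 4.** *Outside $O(\kappa^{-3})$ exceptional events, the selected scale satisfies*

$$\max_i|\Delta_i|\le12\delta\qquad\text{and}\qquad\delta^p\sup_z\mathbb P\{z\le\zeta\le z+\delta\}\le2^p\kappa. \tag{9}$$

*Proof.* There are $O(1/\kappa)$ scales and at most $2\kappa^{-2}$ groups at each. By the DKW inequality, we may assume that the empirical distribution function of the noises in every calibration half has uniform error at most $q/16$.

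At the selected scale, $g$ varies by at most $2\delta$ within a group. Hence the interval $I=[\zeta_{(k_-)},\zeta_{(k_+)}]$ formed from the noises of the first calibration half has length at most $8\delta$. Since $qm\ge8$, both $k-k_-$ and $k_+-k$ are at least $qm/4-1\ge qm/8$.

The empirical noise distribution functions of any two calibration halves differ by at most $q/8$. Thus each half has at least $k_+-qm/8\ge k$ noises at or below the right endpoint of $I$. It has at most $k_--1+qm/8<k$ noises strictly below the left endpoint. Its $k$th smallest noise therefore lies in $I$.

For an evaluation index $i$, the $k$th calibration response of its group minus $g(X_i)$ is within $2\delta$ of that noise. All these differences lie in one interval of length $12\delta$, which proves the first bound.

At the smallest scale, the second bound is trivial because $\delta^p=\kappa$. Otherwise the preceding scale $\delta'\ge\delta/2$ failed. In its first calibration half, noises lying in an interval of length $\delta$ give responses lying in an interval of length $4\delta'$. They must form a fraction less than $q'/2$ of that half, where $q'=\kappa/\delta'^p$. The probability of the noise interval is then at most $q'/2+q'/8\le2^p\kappa/\delta^p$. □

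The third step removes the remaining smooth part of the bias. We use Appell polynomials, which also accompany the payoff $z_+^p$ in optimal stopping [12]. Define $\hat a_0,\dots,\hat a_p$ by the identity of formal power series

$$\sum_{j=0}^p\hat a_j\frac{s^j}{j!}=\frac{\sum_{j=0}^p\hat\nu_js^j/j!}{(Jm)^{-1}\sum_ie^{sR_i}}\pmod{s^{p+1}},$$

and put

$$\hat S(u,\eta):=\frac1{Jm}\sum_i\mathbb 1\{R_i>\eta\}\sum_{j=0}^p\binom pj\hat a_j(R_i-\eta)^{p-j}.$$

For $p=1$, this is the average of $(R_i-\eta)_+$.

**Lemma 5.** *Given features as in Lemma 3, we have $\sup_{|\eta|\le2}|\hat S(u,\eta)-S_Q(u,\eta)|=O(\kappa)$ outside $O(\kappa^{-3})$ exceptional events.*

*Proof.* Fix any scale, and condition on the features and on its calibration responses. If the scale passes, let $\Delta$ be uniform on the list of the $\Delta_i$, independently of a fresh noise $\zeta$. The variables $\zeta_i+\Delta_i$ are conditionally independent, and the average of their laws is the law of $\zeta+\Delta$.

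Apply Hoeffding's inequality to their empirical distribution function and to its left limits, at the quantiles of $\zeta+\Delta$ of levels $\kappa,2\kappa,\dots$ below one. Since $Jm\ge C_1\Lambda/\kappa^2$, monotonicity shows that its uniform error is at most $2\kappa$ outside $O(1/\kappa)$ exceptional events. We exclude these events for every scale, so the bound holds at the selected scale. We also exclude the events in Lemmas 3 and 4.

All variables involved are bounded. By integration by parts, the empirical average of any function of bounded variation differs from its expectation under $\zeta+\Delta$ by at most $2\kappa$ times its variation on their range. In particular, $\bar\zeta=O(\kappa)$. By (8), the first $p$ empirical moments of the $R_i$ equal those of $\zeta+\Delta$ up to $O(\kappa)$.

Define $a_j$ and $A$ by

$$\sum_{j\ge0}a_j\frac{s^j}{j!}=\frac1{\mathbb Ee^{s\Delta}}=\frac{\mathbb Ee^{s\zeta}}{\mathbb Ee^{s(\zeta+\Delta)}},\qquad A(z)=\sum_{j=0}^p\binom pja_jz^{p-j}.$$

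The first expression and (9) give $a_j=O(\delta^j)$. The second expression and Lemma 3 give $\hat a_j=a_j+O(\kappa)$ for $j\le p$. Comparing coefficients of $s^p$ in $\mathbb Ee^{s(z+\Delta)}/\mathbb Ee^{s\Delta}=e^{sz}$ gives $\mathbb EA(z+\Delta)=z^p$.

Let $A^+(z)=A(z)\mathbb 1\{z>0\}$. If $|z|>12\delta$, adding $\Delta$ does not change the sign of $z$, so $\mathbb EA^+(z+\Delta)=z_+^p$ exactly. If $|z|\le12\delta$, both sides are $O(\delta^p)$. By (9), for every $\eta'$,

$$\big|\mathbb EA^+(\zeta+\Delta-\eta')-\mathbb E(\zeta-\eta')_+^p\big|\le C\delta^p\,\mathbb P\{|\zeta-\eta'|\le12\delta\}=O(\kappa). \tag{10}$$

Replacing $\hat a_j$ by $a_j$ changes $\hat S(u,\eta)$ by $O(\kappa)$. By (8), the result is the empirical average of $A^+(\zeta_i+\Delta_i-\eta')$ with $\eta'=\eta+\bar\zeta$. The variation bound holds uniformly for $|\eta'|\le3$. Together with (10), it shows that this average is $S_Q(u,\eta')+O(\kappa)$. Finally, $S_Q(u,\cdot)$ is Lipschitz on $[-3,3]$ and $\eta'-\eta=O(\kappa)$. □

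*Proof of Theorem 2.* Take a $\kappa$-net of $\mathcal U$ with at most $(3/\kappa)^{d_u}$ points, and apply Lemma 5 at each point. The event on the features in Lemma 3 does not depend on $u$. The total failure probability is therefore at most

$$\rho/2+O(\kappa^{-3})(3/\kappa)^{d_u}e^{-C_1\Lambda/128}\le\rho,$$

provided $C_1$ is large enough in terms of $p$.

Choose a cubic lattice whose cells have $\|\cdot\|_*$-diameter at most $\kappa$. Among mean-zero laws on its points of dual norm at most $2$, let $\hat Q$ minimize the largest value of $|S_{\hat Q}-\hat S|$ over the net and a $\kappa$-grid of $[-2,2]$. This is a finite linear program.

Unbiased random rounding of $\xi$ to the vertices of its cell gives an admissible law and moves $\xi$ by at most $\kappa$. The optimal value is therefore $O(\kappa)$, and $S_{\hat Q}-S_Q=O(\kappa)$ on the net and grid. Both functions are $O(1)$-Lipschitz in $(u,\eta)$, which proves (6). The inclusions and the accuracy claim follow by taking $\eta=0$. □

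*Proof of Corollary 1.* On the cube, $N(r)=(\lfloor1/r\rfloor+1)^{d_x}$. Up to constants depending on $d_x$, the second term of (5) is $\kappa^{-1-d_x/4}$, and the third is the larger of $\kappa^{-d_x/p}$ and $\kappa^{-(d_x+2)/(p+1)}$. The exponent $(d_x+2)/(p+1)$ lies between $2$ and $d_x/p$, so it can be dropped.

In case (b), $N(r)=K$ for $r\le1$. The third term is $K\kappa^{-2/(p+1)}$, and the second is at most $K+\kappa^{-2}$.

In both cases $\log\Psi(\kappa)$ has order $\log(1/\kappa)$. Apply Theorem 2 with $\kappa/(2C_0)$ in place of $\kappa$. Apply Theorem 1 with a large multiple of $\kappa\log^{1+3p/2}(1/\kappa)$ in place of $\kappa$. Problem (4) embeds in every dimension $d_u$ by restricting decisions and returns to lines. □

## 4 Comparison with kNN

We now examine the kNN approximation of (4) on $[0,1]^{d_x}$, with the maximum norm and the context $x=0$. Let $\bar Y$ be the average response of the $k$ nearest neighbors, and let $\hat D$ be their average of $(Y_i-\bar Y)_+^p$. The method returns the largest $u\in[0,1]$ such that $u^p\hat D\le b'$. The number $k$ and the adjusted limit $b'$ may be any deterministic functions of $n$, $\kappa$, $p$, and $d_x$. In this section, constants may also depend on $d_x$.

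**Proposition 1.** *Let $\kappa$ be sufficiently small. If this method is $\kappa$-accurate with probability at least $3/4$ on every instance with uniform features, then*

$$n\ge c\,\kappa^{-2-d_x/\min\{p,2\}}.$$

*Proof.* When $\mu=0$, the method uses only $k$ independent copies of $\xi$. Case 1 of Theorem 1, with $w$ perturbed by a constant multiple of $\kappa$, gives $k\ge c\kappa^{-2}$.

Now take $\xi=V$, and compare $\mu=0$ with $\mu(x)=x_1$. In both instances $\mathbb E\xi_+^p=2b$, so accuracy forces $\hat D\in[2b',\,2b'b/(b-\kappa)]$. Since $\hat D\le2^p$, this interval has length $O(\kappa)$.

For $\mu=0$, Chebyshev's inequality gives $\hat D=H(0)+O(k^{-1/2})$ with probability at least $0.99$.

For $\mu(x)=x_1$, let $R$ be the distance to the $(k+1)$st neighbor, with $R=1$ if $k=n$. Given $R$, the $k$ neighbors, taken in random order, are independent and uniform on $[0,R]^{d_x}$. With probability at least $0.99$,

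$$\hat D=\int_{-1/2}^{1/2}H(Rt)\,dt+O(k^{-1/2}).$$

The integral is at least $H(0)+cR^{\min\{p,2\}}$. This follows from the kink of $H$ when $p=1$, and from its convexity and its curvature near zero when $p\ge2$. Markov's inequality gives $R^{d_x}\ge k/(100n)$ with probability at least $0.99$.

In each instance, these events intersect the event of accuracy. Hence

$$(k/n)^{\min\{p,2\}/d_x}\le C(\kappa+k^{-1/2})\le C\kappa.$$

Combining this with $k\ge c\kappa^{-2}$ proves the claim. □

The following table compares the exponents of $1/\kappa$ in the dataset size.

| Order | Lower bound for kNN | Optimal exponent |
|---|---|---|
| $p=1$ | $2+d_x$ | $\max\{2,\ d_x\}$ |
| $p=2$ | $2+d_x/2$ | $\max\{2,\ d_x/2\}$ |
| $p=3$ | $2+d_x/2$ | $\max\{2,\ 1+d_x/4,\ d_x/3\}$ |
| $p\ge4$ | $2+d_x/2$ | $\max\{2,\ 1+d_x/4\}$ |

## 5 Conclusions

In the additive model with a bounded Lipschitz mean and bounded noise, formula (5) describes the worst-case dataset size for a semideviation constraint of integer order, up to logarithmic factors in size and accuracy. On the cube it gives the optimal exponent, which kNN with deterministic tuning does not attain. The improvement comes from pooling observations across contexts after aligning them at a suitable quantile.

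The upper bound relies on translation invariance of the risk and on a common noise law. It does not apply to constraints on the conditional expected return or CVaR, which involve $\mu(x)$ itself. It is also only a statistical guarantee, since the linear program that produces $\hat Q$ has size exponential in $d_u$. Efficient implementations, noninteger orders, unbounded noise such as that in the experiments of [13], and the exact logarithmic factors are left open.

## References

[1] Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[2] Bertsimas, D. and N. Kallus (2020). From predictive to prescriptive analytics. *Management Sci. 66*(3), 1025–1044.

[3] Dobriban, E., R. Mukherjee, J. M. Robins, and Z. Wang (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

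[4] Efromovich, S. (2005). Estimation of the density of regression errors. *Ann. Statist. 33*(5), 2194–2227.

[5] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist. 19*(3), 1257–1272. (An earlier use of high-frequency perturbations in lower bounds, an idea underlying Lemma 2.)

[6] Gupta, S., J. C. H. Lee, E. Price, and P. Valiant (2022). Finite-sample maximum likelihood estimation of location. In *Advances in Neural Information Processing Systems 35*.

[7] Kannan, R., G. Bayraksan, and J. R. Luedtke (2020). Data-driven sample average approximation with covariate information. Optimization Online.

[8] Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math. 20*(1), 69–76.

[9] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab. 18*(3), 1269–1283.

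[10] Neumeyer, N. and I. Van Keilegom (2010). Estimating the error distribution in nonparametric multiple regression with applications to model testing. *J. Multivariate Anal. 101*(5), 1067–1078.

[11] Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*(1), 1–32.

[12] Novikov, A. A. and A. N. Shiryaev (2005). On an effective solution of the optimal stopping problem for random walks. *Theory Probab. Appl. 49*(2), 344–354.

[13] Rahimian, H. and B. Pagnoncelli. Contextual stochastic programs with expected-value constraints. Preprint.

[14] Shen, Y., C. Gao, D. Witten, and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist. 48*(6), 3589–3618.

[15] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist. 10*(4), 1040–1053.

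[16] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

[17] Venter, J. H. (1967). On estimation of the mode. *Ann. Math. Statist. 38*(5), 1446–1455.
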